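# MIRAGE: How Much an Optimal Baseline Can Miss in Privacy Auditing without Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

PANORAMIA measures privacy leakage by comparing a membership inference attack with a baseline that separates members from generated data without seeing the model. We study how far this comparison can be off when the model has $n$ training records, the auditor knows $N$ of them, and the baseline is the best possible.

For every fixed $\epsilon>0$ and $N\le0.99n$, we construct an $\epsilon$-DP learner that defeats every baseline: on some data distribution, the measurement on $m$ audit points reaches its ceiling $(1-o(1))\ln m$.

We then bound the gap between attack and baseline in expected log score, for a fixed generator and attack and a computationally unbounded baseline that knows the training algorithm. The gap is at most $\epsilon n/N$ under $\epsilon$-DP and $\mu^2n^2/(2N)$ under $\mu$-Gaussian DP. Both constants are sharp when $1\ll N\ll n$ and the bound is of constant order. For DP-SGD with noise multiplier at least one, the gap is only $O(\mu^2n^2/N^2)$. This order is attained when training lasts at least one epoch and $N$ is below a small multiple of $\min(n,\mu^2n^2)$.

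## 1 Introduction

A proof of Differential Privacy (DP) limits what a model can reveal about a training record. A privacy audit looks for evidence in the other direction, usually by running a membership inference attack (MIA) on members and non-members from the same distribution. After training, such non-members are often unavailable.

Kazmi et al. (2024) address this with PANORAMIA, which generates the non-members. An attack may then succeed simply by recognizing generated data, so PANORAMIA subtracts the performance of a baseline that does not see the model. Its authors point out that the difference $\tilde\epsilon$ is not a lower bound on $\epsilon$. They argue that it is close to one when the baseline is strong, and they strengthen the baseline with helper models trained on synthetic data. Later propensity-based audits also rely on a learned discriminator (Cebere et al., 2026; Tang et al., 2026).

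However strong it is, the baseline learns from the auditor's $N$ members, while the model learned from $n$. DP allows the model to use the extra records to learn about the population, and this helps the attack recognize real data. We therefore ask: *how much apparent leakage can a private model show against the best baseline that $N$ members can produce?*

**Our contributions.** We give a construction, MIRAGE, in which the known members are statistically indistinguishable from generated data, while a private model produces a prescribed attack ROC curve (§3). For any fixed $\epsilon>0$ it drives $\tilde\epsilon$ to its ceiling, provided a constant fraction of the training set is unknown to the auditor.

We then determine the worst-case gap between attack and baseline in expected log score (§4).

| Learner | Worst-case gap | Conditions for the lower bound |
|---|---|---|
| $\epsilon$-DP | $(1-o(1))\,\epsilon n/N$ | $1\ll N\ll n$, gap of constant order |
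| $\mu$-Gaussian DP | $(1-o(1))\,\mu^2n^2/(2N)$ | same |
| $(\epsilon,\delta)$-DP | tends to $\infty$ | $1\ll N\ll n$, $\epsilon n\gg\ln(2/\delta)$ |
| DP-SGD, noise multiplier $\ge1$ | $\Theta(\mu^2n^2/N^2)$ | at least one epoch, $n\ge1024N$, $\mu^2n^2\ge512N$ |

For the upper bounds, the generator and the attack rule must not be fitted on the baseline's $N$ members. The baseline knows the training algorithm and has unlimited computation.

The DP-SGD bound holds for every architecture, loss and data distribution, even if the attack sees all iterates. It improves on group privacy by a factor of order $N$. Finally, we show that inflation by about $n/N$ already occurs in ordinary private mean estimation, and that efficient baselines can do much worse if pseudorandom functions exist (§5).

## 2 Background and Related Work

Datasets are finite multisets in a standard Borel space $\mathcal X$. Neighbors differ by adding or removing one record.

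**Definition 1** (Dwork et al., 2006; Dong et al., 2022). A learner $M$ is $(\epsilon,\delta)$-DP if $\mathbb P[M(S)\in O]\le e^\epsilon\,\mathbb P[M(S')\in O]+\delta$ for all neighbors $S,S'$ and events $O$. It is $\epsilon$-DP if $\delta=0$. It is $\mu$-Gaussian DP ($\mu$-GDP) if testing $M(S)$ against $M(S')$ is always at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$.

For $|S|=n$, group privacy gives
$$\mathrm{KL}(M(S)\,\|\,M(\emptyset))\le \epsilon n\quad(\epsilon\text{-DP}),\qquad \mathrm{KL}(M(S)\,\|\,M(\emptyset))\le \mu^2n^2/2\quad(\mu\text{-GDP}).\tag{1}$$
The second bound holds because the two laws are a common post-processing of $\mathcal N(0,1)$ and $\mathcal N(n\mu,1)$ (Dong et al., 2022).

**DP-SGD.** At each of $T$ steps, DP-SGD (Abadi et al., 2016) includes each record in the batch independently with probability $q$. It releases $\sum_{x\in\text{batch}}g_t(x)+\mathcal N(0,\sigma^2I)$. Here $g_t$ is any map into the Euclidean unit ball determined by the earlier releases. We let the model contain all releases, and write
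$$\mu=q\sqrt T/\sigma .$$
For $q=1$ the algorithm is $\mu$-GDP. For $\sigma\ge1$, this $\mu$ is within a factor $1.32$ of the usual central-limit parameter $q\sqrt{T(e^{1/\sigma^2}-1)}$ (Bu et al., 2020).

**The PANORAMIA measurement.** Let $S=(X_1,\dots,X_n)\sim\mathcal D^n$ and $f=M(S)$. The auditor knows $X_1,\dots,X_N$, where $2\le N\le n$, and a generator $\mathcal G$. The generator is *$c$-close* if $d\mathcal D/d\mathcal G\le e^c$.

Each of $m$ known members is paired with a generated point, and a fair coin selects which of the two is shown. Suppose a threshold on a classifier makes $R$ membership guesses, of which $W$ are correct. It rejects a value $c\ge0$ if
$$\mathbb P\big[\mathrm{Bin}\big(R,\tfrac{e^c}{1+e^c}\big)\ge W\big]\le\beta/(2m).$$
The largest value rejected by any threshold (zero if there is none) is called $c_{\rm lb}$ for the baseline and $\{c+\epsilon\}_{\rm lb}$ for the MIA. The measurement is $\tilde\epsilon=\max(0,\{c+\epsilon\}_{\rm lb}-c_{\rm lb})$.

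**Auditing under distribution shift.** Cebere et al. (2026) extend the one-run audit of Steinke et al. (2023) to shifted non-members. They prove validity given exact or conservative propensity scores, and impossibility for disjoint supports. Tang et al. (2026) apply this audit and PANORAMIA to foundation models with estimated discriminators. Yang et al. (2026) transport attack scores under a conditional invariance assumption. To our knowledge, the error that remains with an optimally trained discriminator has not been quantified before. Appendix B credits the techniques we use.

## 3 MIRAGE

Fix a non-atomic generator $\mathcal G$. Let $P\ll Q$ be the laws on $\mathbb R$ that we want the attack statistic to have on members and on generated points. Write $w=dP/dQ$, and assume that $\kappa=\mathrm{KL}(P\|Q)$ and $v=\mathrm{Var}_P(\ln w)$ are finite. For $\eta\in(0,1/3)$ and an integer $\ell\ge1$, set
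$$K=\Big\lceil\eta^{-2}e^{N\kappa+\sqrt{Nv/\eta}}\Big\rceil,\qquad \Lambda=n-N-2-\frac{n+\log_2(K/\eta^2)}{\ell}.$$

The data distribution will depend on one of $K$ keys. Each record carries a secret share of the key, together with a bias that is visible to anyone who has the key.

**Phase 1: hiding the key.** Let $\mathbb F$ be the field with $2^\ell$ elements, and put
$$d_1=\lceil\ell^{-1}\log_2K\rceil,\qquad d_2=N+\lceil\ell^{-1}\log_2(1/\eta)\rceil,\qquad d=d_1+d_2 .$$
Choose $K$ keys in $\mathbb F^{d_1}$. A parameter $\theta=(s,r)\in\mathbb F^d$ consists of a key $s$ and a pad $r\in\mathbb F^{d_2}$.

Since $\mathcal G$ is non-atomic, we can measurably assign to each $x$ a triple $(t,y,u)\in\mathbb F^d\times\mathbb F\times\mathbb R/\mathbb Z$ that is uniform under $\mathcal G$. Let $\psi$ map the uniform law on $\mathbb R/\mathbb Z$ to $Q$. Given a public table of offsets $U_{s,t}\in\mathbb R/\mathbb Z$, define
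$$z(s,x)=\psi(u-U_{s,t}),\qquad \frac{d\mathcal D_\theta}{d\mathcal G}(x)=2^\ell\,\mathbf 1\{y=\langle t,\theta\rangle\}\,w(z(s,x)).$$
A model is a key $s$, and its loss on $x$ is $-z(s,x)$.

**Phase 2: learning the key privately.** Let $A_s(S)$ be the maximum, over pads $r$, of the number of records with $y=\langle t,(s,r)\rangle$. Define the margin
$$\mathrm{mar}_s(S)=\Big(A_s(S)-\max_{s'\ne s}A_{s'}(S)\Big)_+ .$$
We use one learner for each privacy notion.

- *$\epsilon$-DP.* Output $s$ with probability proportional to $e^{\epsilon\,\mathrm{mar}_s}$.
- *$\mu$-GDP.* Add independent $\mathcal N(0,\mu^{-2})$ noise to the margins and output the maximizer.
- *$(\epsilon,\delta)$-DP.* Let $s^*$ be the key with positive margin, or a fixed default key if there is none. Output $s^*$ if $\max_s\mathrm{mar}_s+\mathrm{Lap}(1/\epsilon)>1+\ln(1/\delta)/\epsilon$, and the default otherwise.

**Proposition 1.** *The three learners have the stated privacy guarantees. If $\Lambda\ge1$, there is a table $U$ for which the following hold.*

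1. *$z(s,X)$ has law $P$ when $X\sim\mathcal D_{(s,r)}$, and law $Q$ when $X\sim\mathcal G$.*
2. *For uniform $\theta$, $\mathrm{TV}(\mathbb E_\theta\mathcal D_\theta^N,\mathcal G^N)\le3\eta$.*
3. *For every $\theta=(s,r)$, each learner outputs $s$ on $S\sim\mathcal D_\theta^n$ with probability at least $1-3\eta$, provided that, respectively,*
$$\epsilon\Lambda\ge\ln\tfrac K\eta,\qquad \mu\Lambda\ge\sqrt{2\ln\tfrac K\eta}+\sqrt{2\ln\tfrac1\eta},\qquad \epsilon(\Lambda-1)\ge\ln\tfrac1{\delta\eta}.$$

*Proof.* In Appendix A.1.

**Remark 1.** Part 2 covers everything the auditor computes without $f$, including learning curves, helper models, estimated propensities and their bootstrap. Up to $3\eta$, all of these behave as they would with a perfect generator.

**Remark 2.** By part 3, the model is almost always a function of the population alone. If $w$ is bounded, the generator is $c$-close with $c=\ell\ln2+\ln\sup w$. A constant $\ell$ suffices in all our applications.

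**Corollary 1.** *Fix $\epsilon>0$, $\beta,\gamma\in(0,1)$ and a non-atomic $\mathcal G$. Let $m\to\infty$ with $m\le N\le(1-\gamma)n$. There is an $\epsilon$-DP learner with the following property. For every procedure for training the baseline, there is a data distribution on which PANORAMIA, run with generator $\mathcal G$ and the loss-threshold MIA, returns*
$$c_{\rm lb}=0\qquad\text{and}\qquad\tilde\epsilon\ge\ln m-3\ln\ln m-O(1)$$
*with probability at least $1-\beta-o(1)$. No run with $m\ge2$ returns more than $\ln m$.*

*Proof.* In Appendix A.2.

## 4 Quantifying What a Baseline Can Miss

Corollary 1 exploits the maximization over thresholds: high precision at low recall costs little KL divergence, and so needs only a short key. We now compare attack and baseline in log score, where a guarantee is possible.

### 4.1 Formalizing the Baseline Gap

A *score* is a positive function on $\mathcal X$ with mean at most one under $\mathcal G$. It represents estimated odds that a point is a member. An *attack* $a$ assigns a score $a_f$ to each model. A *baseline* computes a score $b$ from $X_1,\dots,X_{N-1}$. For each attack or baseline, we require the logarithms of its scores to be bounded by some finite constant. Both are evaluated on the last known member:
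$$V_{\mathcal D}(a)=\mathbb E\ln a_f(X_N),\qquad V_{\mathcal D}(b)=\mathbb E\ln b(X_N).$$

**Definition 2 (Baseline gap).** For a class $\mathcal M$ of learners,
$$\Gamma(\mathcal M)=\sup_{\mathcal X,\ \mathcal G,\ M\in\mathcal M,\ a}\ \ \inf_b\ \ \sup_{\mathcal D}\ \big(V_{\mathcal D}(a)-V_{\mathcal D}(b)\big).$$

Thus the baseline may know the generator, the learner and the attack. It learns about $\mathcal D$ only through its members. We make no closeness assumption on $\mathcal G$.

Our baseline develops the helper models of Kazmi et al. It applies the attack to a random helper in place of $f$, and weights each helper by how well it scores the known members.

**Proposition 2.** *Let $0\le k<N$, and let $H(X_{\le k})$ be a distribution over models computed from $k$ members. For every attack $a$ there is a baseline $b$, whose score is always an average of scores $a_h$, such that for all $M$ and $\mathcal D$,*
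$$V_{\mathcal D}(a)-V_{\mathcal D}(b)\le\frac{\mathbb E\,\mathrm{KL}\big(M(S)\,\|\,H(X_{\le k})\big)}{N-k}.$$

*Proof.* In Appendix A.3.

For general learners we take $k=0$ and $H=M(\emptyset)$. DP-SGD has a much better helper: run the same algorithm on $k$ members, placing each in each batch with an independent $\mathrm{Poisson}(qn/k)$ multiplicity.

**Proposition 3.** *For DP-SGD with any $T,q,\sigma$, any $\mathcal D$ and $1\le k<n$, this helper satisfies*
$$\mathbb E\,\mathrm{KL}\big(M(S)\,\|\,H(X_{\le k})\big)\le2Tq^2\big(e^{2/\sigma^2}-1\big)\frac{n^2}{k}.$$

*Proof.* In Appendix A.4.

Compared with (1), the divergence falls by a factor of order $k$. The difficulty is that the two algorithms draw unrelated batches. A direct comparison of batch sums pays for their variance, which dominates when $qn\ll k$. The proof instead interpolates between the sampling rates while gradually adding the Gaussian noise.

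**Proposition 4.** *For DP-SGD with $qT\ge1$, $n\ge1024N$ and $\mu^2n^2\ge512N$, we have $\Gamma\ge2^{-19}\mu^2n^2/N^2$.*

*Proof.* In Appendix A.5.

### 4.2 Tight Bounds and Interpretation

**Corollary 2.** *For all $2\le N\le n$,*
$$\Gamma(\epsilon\text{-DP})\le\frac{\epsilon n}{N},\qquad\Gamma(\mu\text{-GDP})\le\frac{\mu^2n^2}{2N},\qquad\Gamma(\text{DP-SGD},\ \sigma\ge1)\le\frac{64\mu^2n^2}{N^2}.\tag{2}$$
*Now let $N\to\infty$ and $N/n\to0$, with privacy parameters that may vary.*

1. *If the first or second bound converges to $\kappa^*\in(0,\infty)$, then the corresponding $\Gamma$ converges to $\kappa^*$.*
2. *If $\epsilon n/\ln(2/\delta)\to\infty$, then $\Gamma((\epsilon,\delta)\text{-DP})\to\infty$.*

The same thresholds determine which ROC curves can appear while every baseline is at chance. Along a sequence of problem sizes, say that a class *forges* $(P,Q)$ if there are generators, priors over $\mathcal D$, learners in the class and statistics $z$ such that:

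- $\mathrm{TV}(\mathbb E\,\mathcal D^N,\mathcal G^N)\to0$;
- $z(f,X_N)$ converges in law to $P$, and $z(f,X')$ converges in law to $Q$ for an independent $X'\sim\mathcal G$.

**Corollary 3.** *In the setting of Corollary 2(1), the class forges every pair with $\mathrm{KL}(P\|Q)<\kappa^*$ and $\mathrm{Var}_P(\ln dP/dQ)<\infty$. Conversely, none of the three classes in (2) forges a pair whose KL divergence exceeds the limit inferior of its bound.*

*Proofs.* In Appendix A.6.

**Remark 3.** The bounds (2) also cover a generator and an attack fitted on *additional* known members, provided the generator does not use $f$. Condition on those members and let the helper train on them exactly as the learner does. In DP-SGD this adds the same independent term to both releases, which cannot increase their divergence.

**Measurement semantics.** Suppose that $1\ll N\ll n$ and that the members cannot be told from generated data. By Corollary 3, an attack's ROC curve then supports, asymptotically, the conclusion
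$$\epsilon\ \ge\ \frac Nn\,\mathrm{KL}(P\|Q),$$
and by itself supports no larger value.

A Gaussian ROC curve with parameter $\tilde\mu$ has divergence $\tilde\mu^2/2$. A general $\mu$-GDP learner can therefore forge $\tilde\mu$ up to $\mu n/\sqrt N$. DP-SGD with $\sigma\ge1$ cannot exceed $12\mu n/N$, which is the scale of group privacy for $n/N$ records.

## 5 Evaluation on Private Mean Estimation

We evaluate the gap analytically on the Gaussian mechanism for records in $\{\pm1\}^d$:
$$f=d^{-1/2}\textstyle\sum_iX_i+\mathcal N(0,\mu^{-2}I).\tag{3}$$
This is one full-batch step of DP-SGD.

### 5.1 A Bayes-Optimal Generator

Let $\mathcal D$ be a product distribution whose coordinate probabilities are drawn independently from $\mathrm{Beta}(\alpha,\alpha)$. Train the generator on $X_1,\dots,X_{N-1}$ by taking the posterior predictive distribution.

**Proposition 5.** *Averaged over the prior, every baseline trained on these $N-1$ members has the diagonal ROC curve. As $d\to\infty$ with the other parameters fixed, an attack on (3) attains the Gaussian ROC curve with a parameter*
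$$\tilde\mu\ \ge\ \mu\,\sqrt{\frac{2\alpha}{2\alpha+1}}\cdot\frac{n+2\alpha}{N+2\alpha}.$$

*Proof.* In Appendix A.7.

For $\alpha=\sqrt N$ and $N\to\infty$, this bound is $(1-o(1))\mu n/N$. An auditor who knows a fifth of a large training set sees about five times the true parameter.

### 5.2 Efficient Baselines

**Proposition 6.** *Assume that pseudorandom functions exist. Let $N=\lambda^6$, $n=\lambda^9$ and $\mu=\lambda^{-4}$ with $\lambda\to\infty$, so that the DP-SGD bound in (2) tends to zero. There are a generator and a prior over data distributions for which both of the following hold.*

1. *Every polynomial-time test distinguishes $N$ members from $N$ generated points with advantage $o(1)$.*
2. *Given (3) applied to part of each record, a polynomial-time attack has true positive rate $1-o(1)$ and false positive rate $2^{-\lambda}$.*

*Proof.* In Appendix A.8.

## 6 Impact, Limitations and Future Directions

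Baseline quality alone cannot justify reading $\tilde\epsilon$ as a privacy lower bound. What the comparison supports depends on the fraction of the training set known to the auditor and on the learning algorithm. We suggest reporting $N/n$ and a log score with such measurements. Our examples are consistent with existing validity theorems that assume a correct $c$ or correct propensities. They show that optimal estimation need not deliver those assumptions.

Our lower bounds are worst-case and do not show that any published measurement is inflated. They concern comparisons of an attack with a baseline, and do not rule out audits based on other statistics. The MIRAGE learners are not claimed to be efficient.

Our upper bounds hold in expectation, need the training algorithm, and require members on which the attack and generator were not fitted. Proposition 6 shows that efficient baselines can fall far short of them. The DP-SGD constants are far apart, and finding the sharp one is open. So is identifying natural model families that admit efficient baselines with these guarantees.

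## A Proofs

### A.1 Proof of Proposition 1

**Privacy.** Adding a record raises each $A_s$ by zero or one. Each difference $A_s-A_{s'}$, and hence each margin, therefore changes by at most one between neighbors.

Margins are integers. If $s$ has positive margin in one of two neighbors, then $s$ maximizes $A$ in both, and all other margins vanish in both. So the two margin vectors differ in at most one coordinate, by at most one.

For the first learner, the two unnormalized weight vectors can be ordered so that $p\le p'\le e^\epsilon p$ coordinatewise. Their normalizations are then within a factor $e^\epsilon$. The second learner post-processes a Gaussian mechanism of sensitivity one.

For the third learner, if $s^*$ is the same for both neighbors, the output is a common post-processing of a Laplace mechanism. Otherwise one maximal margin is zero and the other is at most one. Both outputs then equal the default except with probability at most $\delta/2$.

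**Part 1.** Under $\mathcal G$, $u-U_{s,t}$ is uniform, so $z(s,X)\sim Q$. Under $\mathcal D_\theta$, $t$ is uniform, $y=\langle t,\theta\rangle$, and $u-U_{s,t}$ has density $w\circ\psi$. Hence $z(s,X)\sim P$.

**Part 2.** All densities depend on $x$ only through $(t,y,u)$, so it suffices to compare the triples. The vectors $t_1,\dots,t_N$ are independent and uniform on both sides. Their projections onto the last $d_2$ coordinates are linearly dependent with probability at most $\sum_{i=0}^{N-1}|\mathbb F|^{i-d_2}\le\eta$.

Condition on $t_1,\dots,t_N$ with linearly independent projections. These vectors are distinct, and the uniform pad makes $(y_i)$ uniform and independent of $(s,(u_i))$. The density of $(u_i)$ is
$$\bar W=\frac1K\sum_sW_s,\qquad W_s=\prod_{i\le N}w(\psi(u_i-U_{s,t_i})).$$
The conditional total variation distance is the integral of $(1-\bar W)_+$.

Draw the table with independent uniform entries. For fixed $(u_i)$, the $W_s$ are independent copies of $\prod_iw(Z_i)$, where $(Z_i)\sim Q^N$. Let $L=N\kappa+\sqrt{Nv/\eta}$ and $W'_s=W_s\mathbf 1\{W_s\le e^L\}$. A change of measure and Chebyshev's inequality give
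$$\mathbb EW'_s=P^N\Big[\sum_i\ln w(Z_i)\le L\Big]\ge1-\eta .$$
Also $\mathrm{Var}\,W'_s\le e^L$. Therefore $\mathbb E(1-\bar W)_+\le\eta+\sqrt{e^L/K}\le2\eta$. The total distance, averaged over tables, is at most $3\eta$, so some table achieves this.

**Part 3.** The true parameter agrees with all $n$ records. Any other parameter agrees with each record independently with probability $2^{-\ell}$. It thus has at least $B$ agreements with probability at most $2^n2^{-\ell B}$.

Take $B=d+(n+\log_2(1/\eta))/\ell$ and a union bound over at most $2^{\ell d}$ parameters. With probability at least $1-\eta$, the true key has margin at least $n-B\ge\Lambda$ and all other margins are zero. On this event:

- The first learner fails with probability at most $Ke^{-\epsilon\Lambda}\le\eta$.
- For the second learner, except with probability $2\eta$, every other key has noise below $\mu^{-1}\sqrt{2\ln(K/\eta)}$ and the true key has noise above $-\mu^{-1}\sqrt{2\ln(1/\eta)}$. It then succeeds.
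- The third learner fails only if its noise is at most $-\ln(1/\eta)/\epsilon$, which has probability at most $\eta$. ∎

### A.2 Proof of Corollary 1

Apply Proposition 1 with
$$P=\mathrm{Bernoulli}((\ln m)^{-2}),\quad Q=\mathrm{Bernoulli}(m^{-2}),\quad\eta=1/\ln m,\quad\ell=\lceil4/\gamma\rceil .$$
For large $m$, we have $\kappa\le2/\ln m$ and $v\le4$. Since $N\ge m$, it follows that $\ln(K/\eta^2)=o(N)$ and $\Lambda\ge\gamma n/2$. So for every $\theta$, the $\epsilon$-DP learner finds the key with probability $1-o(1)$.

Guess "member" when $z(f,x)=1$. With probability $1-o(1)$, this flags no generated point and flags $R\ge m/(3\ln^2m)$ displayed members.

Put $\beta'=\beta/(2m)$. When all $R$ guesses are correct, the largest rejected odds are
$$\frac1{\beta'^{-1/R}-1}=(1-o(1))\frac{R}{\ln(1/\beta')}.$$
Thus $\{c+\epsilon\}_{\rm lb}\ge\ln m-3\ln\ln m-O(1)$. In any run with $m\ge2$, rejected odds are at most $1/(\beta'^{-1/R}-1)\le R/\ln(1/\beta')\le m$. This proves the ceiling.

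If the members were drawn from $\mathcal G$, the coins would be independent of the baseline's guesses. A union bound over at most $m$ thresholds would give $\mathbb P[c_{\rm lb}>0]\le\beta/2$. By part 2 of Proposition 1, the actual probability is at most $\beta/2+3\eta$ on average over $\theta$, and hence for some $\theta$. ∎

### A.3 Proof of Proposition 2

Write $H=H(X_{\le k})$ and $Z_t=\mathbb E_{h\sim H}\prod_{k<i\le t}a_h(X_i)$, so that $Z_k=1$. Define
$$b_t(x)=\frac{\mathbb E_{h\sim H}\big[a_h(x)\prod_{k<i<t}a_h(X_i)\big]}{Z_{t-1}},\qquad b=\frac1{N-k}\sum_{t=k+1}^Nb_t .$$
Each $b_t$ is an average of scores and depends only on $X_{<t}$, so $b$ is a baseline. Moreover,
$$\mathbb E\ln b_t(X_N)=\mathbb E\ln b_t(X_t)=\mathbb E\ln(Z_t/Z_{t-1}).$$
Concavity of the logarithm now gives $(N-k)V_{\mathcal D}(b)\ge\mathbb E\ln Z_N$.

For fixed $S$, the Donsker–Varadhan inequality gives
$$\mathbb E_{f\sim M(S)}\sum_{k<i\le N}\ln a_f(X_i)\le\ln Z_N+\mathrm{KL}(M(S)\|H).$$
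The learner depends only on the multiset $S$, so the left side has expectation $(N-k)V_{\mathcal D}(a)$. Combining the two inequalities proves the claim. ∎

### A.4 Proof of Proposition 3

Fix vectors $g_1,\dots,g_n\in\mathbb R^d$. For $\lambda\in[0,\infty)^n$, let $P_{\lambda,v}$ be the law of $\sum_i\Pi_ig_i+\xi$, where $\Pi_i\sim\mathrm{Poisson}(\lambda_i)$ and $\xi\sim\mathcal N(0,vI)$ are independent.

**Lemma 1.** *For $0<v_0<v_1$ and $\Delta=\lambda-\lambda'$,*
$$\mathrm{KL}(P_{\lambda,v_1}\|P_{\lambda',v_1})\le\frac{v_0\,E(v_0)}{2(v_1-v_0)},\qquad\text{where}\quad E(v)=\sum_{i,j}\Delta_i\Delta_j\big(e^{\langle g_i,g_j\rangle/v}-1\big).$$

*Proof.* Let $\omega=v_1-v_0$ and $v_\tau=v_0+\tau\omega$ for $\tau\in[0,1]$. Let $p_\tau$ and $r_\tau$ be the densities of $P_{\lambda'+\tau\Delta,v_\tau}$ and $P_{\lambda',v_\tau}$. Put $L=\ln(p_\tau/r_\tau)$ and $F(\tau)=\int p_\tau L$. Then $F(0)=0$, and we must bound $F(1)$.

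Differentiating the Poisson weights and the Gaussian density gives
$$\partial_\tau p_\tau=\tfrac\omega2\nabla^2p_\tau+\sum_i\Delta_i\big(p_\tau(\cdot-g_i)-p_\tau\big),\qquad\partial_\tau r_\tau=\tfrac\omega2\nabla^2r_\tau ,$$
where $\nabla^2$ is the Laplacian.

We first check integrability. The probability that all Poisson counts vanish is bounded below uniformly in $\tau$. So both densities lie between $C^{-1}e^{-|y|^2/(2v_0)}$ and $C$ for some constant $C$. If $Y$ has either density $p$, then
$$\mathbb E\big[e^{|\xi|^2/(2v_\tau)}\mid Y=y\big]=(2\pi v_\tau)^{-d/2}/p(y).$$
Jensen's inequality gives $\mathbb E[|\xi|^2\mid Y=y]=O(1+|y|^2)$. Hence $L$, $\nabla L$, $\nabla p/p$ and $\nabla^2p/p$ grow at most polynomially, uniformly in $\tau$. All moments of $p_\tau$ are uniformly finite. This justifies the differentiation and integration by parts that follow.

Write $Y=Z+\xi\sim p_\tau$, with $Z$ the Poisson sum, and let $J=\mathbb E|\nabla L(Y)|^2$. Then
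$$F'(\tau)=\int L\,\partial_\tau p_\tau-\int\frac{p_\tau}{r_\tau}\,\partial_\tau r_\tau=-\frac\omega2J+\sum_i\Delta_i\,\mathbb E\big[L(Y+g_i)-L(Y)\big].$$
By a Gaussian change of measure, the last sum equals $\mathbb E[L(Z+\xi)R(\xi)]$, where
$$R(\xi)=\sum_i\Delta_i\Big(e^{\langle g_i,\xi\rangle/v_\tau-|g_i|^2/(2v_\tau)}-1\Big),\qquad\mathbb ER=0,\qquad\mathbb ER^2=E(v_\tau).$$

Condition on $Z$, and apply Cauchy–Schwarz and the Gaussian Poincaré inequality $\mathrm{Var}\,h(\xi)\le v_\tau\mathbb E|\nabla h(\xi)|^2$. Averaging over $Z$ yields
$$F'(\tau)\le-\frac\omega2J+\sqrt{v_\tau E(v_\tau)J}\le\frac{v_\tau E(v_\tau)}{2\omega}.$$
Finally,
$$vE(v)=\sum_{j\ge1}\frac{v^{1-j}}{j!}\Big\|\sum_i\Delta_ig_i^{\otimes j}\Big\|^2$$
is nonincreasing in $v$. Integrating over $\tau$ proves the lemma. ∎

**Reduction to one step.** By exchangeability, we may fix $S$ and give the helper a uniformly random $k$-subset $I$ of the indices. The chain rule writes the divergence as a sum of one-step divergences, averaged over histories drawn from $M(S)$. These histories are independent of $I$. It therefore suffices to bound the average over $I$ of one step, for fixed vectors $g_i=g_t(X_i)$ in the unit ball.

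**Changing the sampling rates.** Let $\zeta=e^{2/\sigma^2}-1$. Apply Lemma 1 with
$$\lambda_i=q,\qquad\lambda_i'=\frac{qn}k\mathbf 1\{i\in I\},\qquad v_0=\frac{\sigma^2}2,\qquad v_1=\frac{3\sigma^2}4 .$$
Its prefactor is one. The vector $\Delta$ is centered, with covariance
$$q^2\,\frac nk\cdot\frac{n-k}{n-1}\Big(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^\top}n\Big)\preceq\frac{q^2n}k\,\mathrm{Id}.$$
The matrix $(e^{\langle g_i,g_j\rangle/v_0}-1)_{ij}$ is positive semidefinite with trace at most $n\zeta$. Hence
$$\mathbb E_I\,\mathrm{KL}(P_{\lambda,v_1}\|P_{\lambda',v_1})\le q^2\zeta n^2/k.\tag{4}$$

**From Poisson counts to inclusion bits.** The learner uses $B_i\sim\mathrm{Bernoulli}(q)$. Since $1-e^{-q}\le q$, we can couple $B_i$ with $\Pi_i\sim\mathrm{Poisson}(q)$, independently over $i$, so that $B_i=1$ whenever $\Pi_i\ge1$. Then $B_i-\Pi_i$ has mean zero and second moment $q+(q+q^2)-2q=q^2$.

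Let $A=\sum_iB_ig_i+\xi$ and $A'=\sum_i\Pi_ig_i+\xi$, with the same $\xi\sim\mathcal N(0,v_1I)$. Then $\mathbb E|A-A'|^2\le nq^2$. Let $A''\sim P_{\lambda',v_1}$, and let $\xi'\sim\mathcal N(0,\sigma^2I/4)$ be independent of these. The learner releases $A+\xi'$ and the helper releases $A''+\xi'$.

Compare the pairs $(A',A+\xi')$ and $(A'',A''+\xi')$. Data processing, the chain rule and convexity give
$$\mathrm{KL}(A+\xi'\,\|\,A''+\xi')\le\mathrm{KL}(A'\|A'')+\frac{\mathbb E|A-A'|^2}{\sigma^2/2}.$$
The last term is at most $2nq^2/\sigma^2\le q^2\zeta n^2/k$. Adding (4) and summing over the $T$ steps proves the proposition. ∎

### A.5 Proof of Proposition 4

We use a general fact. Given a prior over $\mathcal D$, let $\pi$ be the conditional law of $X_N$ given $X_{<N}$. The Donsker–Varadhan inequality shows that every baseline satisfies
$$\mathbb E_{\mathcal D}V_{\mathcal D}(b)\le\mathbb E\,\mathrm{KL}(\pi\|\mathcal G).\tag{5}$$

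Set $\gamma^2=1/(32N)$ and $d=\lfloor\mu^2n^2\gamma^2/16\rfloor\ge1$. Let $\mathcal G$ be uniform on $\{\pm1\}^d$. For uniform $\theta\in\{\pm1\}^d$, let $\mathcal D_\theta$ have independent coordinates with means $\gamma\theta_j$. Run DP-SGD with $g_t(x)=x/\sqrt d$.

**The attack.** Coordinate $j$ of the sum of all releases is
$$d^{-1/2}\sum_iC_iX_{ij}+\mathcal N(0,T\sigma^2),\qquad C_i\sim\mathrm{Bin}(T,q).$$
Let $\hat\theta_j$ be its sign. Since $qT\ge1$, we have $\mathbb EC_i^2\le2q^2T^2$. For each $\theta$, Chebyshev's inequality gives
$$\mathbb P[\hat\theta_j\ne\theta_j]\le\frac2{n\gamma^2}+\frac d{\mu^2n^2\gamma^2}\le\frac18 .$$
The sign $\hat\theta_j$ is nondecreasing in $X_{Nj}$, and its other inputs are independent of $X_{Nj}$. Their covariance is therefore nonnegative, so $\mathbb E[\hat\theta_jX_{Nj}]\ge3\gamma/4$.

Take $a_f(x)=\prod_j(1+\gamma\hat\theta_jx_j/2)$. Using $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we get $V_{\mathcal D_\theta}(a)\ge d\gamma^2/8$.

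**The baseline.** The law $\pi$ is a product with means $\gamma e_j$, where $e_j=\mathbb E[\theta_j\mid X_{<N}]$. Bounding KL by $\chi^2$ in each coordinate gives $\mathrm{KL}(\pi\|\mathcal G)\le\gamma^2\sum_je_j^2$. Pinsker's inequality gives
$$\mathbb Ee_j^2\le2I(\theta_j;X_{<N})\le2N\gamma^2=1/16.$$
By (5), the baseline's average value is at most $d\gamma^2/16$.

Some $\theta$ therefore has gap at least $d\gamma^2/16$. Since $d\ge\mu^2n^2/(1024N)$, this is at least $2^{-19}\mu^2n^2/N^2$. ∎

### A.6 Proofs of Corollaries 2 and 3

**Upper bounds on $\Gamma$.** The first two follow from (1) and Proposition 2 with $k=0$. For DP-SGD, take $k=\lfloor N/2\rfloor$, so that $k(N-k)\ge N^2/5$. For $\sigma\ge1$, convexity gives $e^{2/\sigma^2}-1\le(e^2-1)/\sigma^2$. Propositions 2 and 3 then give the constant $10(e^2-1)<64$.

**Forging.** Fix $(P,Q)$ with $\kappa<\kappa^*$ and $v<\infty$, and take $\eta=N^{-1/2}$. For fixed $\ell$,
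$$\ln(K/\eta^2)=N\kappa+o(N),\qquad\Lambda=(1-1/\ell-o(1))\,n.$$
In the two cases we have, respectively,
$$\epsilon\Lambda/N\to(1-1/\ell)\kappa^*,\qquad\mu\Lambda/\sqrt N\to(1-1/\ell)\sqrt{2\kappa^*}.$$
For a large constant $\ell$, the relevant condition of Proposition 1 eventually holds. Its three parts then show that $(P,Q)$ is forged.

For $(\epsilon,\delta)$-DP, take $\ell=4$ and $\eta=\max(N^{-1/2},1/(\epsilon n))$. Then $\Lambda-1\ge n/2$ eventually, and $\ln(1/(\delta\eta))=o(\epsilon n)$. The third condition therefore holds eventually for every fixed $\kappa$.

**Lower bounds on $\Gamma$.** Apply the preceding construction to Bernoulli laws $P,Q$ with full support and divergence $\kappa$. The attack $a_f=w(z(f,\cdot))$ has logarithm bounded by a constant. Its value is thus $\kappa-o(1)$, uniformly in $\theta$.

For uniform $\theta$, we have $d\pi/d\mathcal G\le e^c$, where $c=\ell\ln2+\ln\max w$ is constant. Since $x\ln x\le(1+c)(x-1)_+$ on $[0,e^c]$,
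$$\mathbb E\,\mathrm{KL}(\pi\|\mathcal G)\le(1+c)\,\mathbb E\,\mathrm{TV}(\pi,\mathcal G)\le6(1+c)\eta\to0.$$
The second inequality uses part 2 of Proposition 1 for $N$ members, the same bound for their first $N-1$, and the triangle inequality.

By (5), $\liminf\Gamma\ge\kappa$. Let $\kappa\uparrow\kappa^*$, or let $\kappa\to\infty$ for $(\epsilon,\delta)$-DP.

**Converse for forging.** Suppose $(P,Q)$ is forged. For bounded continuous $\varphi$, define
$$a_f(x)=\frac{e^{\varphi(z(f,x))}}{\mathbb E_{X'\sim\mathcal G}\,e^{\varphi(z(f,X'))}}.$$
By Jensen's inequality, its value averaged over the prior is at least $\mathbb E_P\varphi-\ln\mathbb E_Qe^\varphi-o(1)$.

The baseline of Proposition 2 satisfies $|\ln b|\le2\|\varphi\|_\infty$. Its value would be nonpositive if the members had law $\mathcal G^N$, so its average value is at most $o(1)$.

Thus $\mathbb E_P\varphi-\ln\mathbb E_Qe^\varphi$ is at most the limit inferior of the bound in (2). The supremum over $\varphi$ is $\mathrm{KL}(P\|Q)$. ∎

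### A.7 Proof of Proposition 5

Given $X_{<N}$, the member $X_N$ has law $\mathcal G$ by definition. This proves the first claim.

The generator is a product with means $e_j=\sum_{i<N}X_{ij}/(N-1+2\alpha)$. Let $v=\mathbb E(1-e_j^2)$. A coordinate mean has prior variance $1/(2\alpha+1)$, and $e_j$ is its posterior expectation. Hence $v\ge2\alpha/(2\alpha+1)$.

Given $X_{<N}$, the variable $X_{Nj}$ has variance $1-e_j^2$. Its covariance with $X_{ij}$, for each $i>N$, is $(1-e_j^2)/(N+2\alpha)$. Therefore
$$\mathbb E\Big[(X_{Nj}-e_j)\sum_iX_{ij}\Big]=v\rho,\qquad\rho=1+\frac{n-N}{N+2\alpha}=\frac{n+2\alpha}{N+2\alpha}.$$
If the factor $X_{Nj}-e_j$ is computed from a generated point instead, the expectation is zero.

Write the noise in (3) as $\xi/\mu$, and use the statistic
$$\frac{\mu}{\sqrt d}\langle f,x-e\rangle=\frac\mu d\sum_j(x_j-e_j)\sum_iX_{ij}+\frac1{\sqrt d}\sum_j\xi_j(x_j-e_j).$$
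The coordinates are independent and identically distributed. By the law of large numbers and the central limit theorem, the statistic converges to $\mathcal N(\mu v\rho,v)$ on $X_N$ and to $\mathcal N(0,v)$ on a generated point. Hence $\tilde\mu=\mu\rho\sqrt v$. ∎

### A.8 Proof of Proposition 6

Let $F_\theta:\{0,1\}^\lambda\to\{0,1\}^\lambda$ be a pseudorandom function with uniform key $\theta\in\{\pm1\}^\lambda$. A record is $(x,t,F_\theta(t))$. Here $t$ is uniform and, independently, $x\in\{\pm1\}^\lambda$ has independent coordinates with means $\lambda^{-4}\theta_j$. The generator is uniform on triples $(x,t,y)$.

For each $\theta$, the $x$-parts of $N$ records have KL divergence at most $N\lambda\cdot\lambda^{-8}=1/\lambda$ from uniform. Replacing them by uniform strings changes any test's acceptance probability by $o(1)$. The remaining parts are computationally indistinguishable from uniform, because $F$ is pseudorandom and the $t_i$ are distinct with probability $1-o(1)$. This proves part 1.

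Apply (3) to the $x$-parts. Coordinate $j$ has mean $\lambda^{9/2}\theta_j$ and is sub-Gaussian with variance proxy $n/\lambda+\mu^{-2}=2\lambda^8$. The sign vector $\hat\theta$ therefore equals $\theta$ except with probability at most $\lambda e^{-\lambda/4}$. Guessing "member" when $y=F_{\hat\theta}(t)$ proves part 2. ∎

## B Extended Related Work

Dependence between records is known to allow inferences beyond the nominal DP bound (Kifer and Machanavajjhala, 2011; Humphries et al., 2023). Our records are independent given $\mathcal D$, and the dependence comes from the auditor's uncertainty about $\mathcal D$. Haghifam et al. (2025) ask how many reference samples an attack needs in order to succeed. We ask how many members a baseline needs in order to account for that success.

MIRAGE combines linear secret sharing (Shamir, 1979), private parity learning (Kasiviswanathan et al., 2011) and soft covering (Wyner, 1975). The truncation argument in A.1 is a standard proof of soft covering; see Cuff (2013). The learners use the exponential mechanism (McSherry and Talwar, 2007), selection by margins (Bun et al., 2018) and propose-test-release (Dwork and Lei, 2009).

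Proposition 2 is the progressive mixture argument from density estimation (Yang and Barron, 1999). Using a private learner's output on a fixed dataset as a prior goes back to Beimel et al. (2013). Bun and Steinke (2016) derive related information bounds from group privacy. The statistic in A.7 is a tracing attack in the style of Dwork et al. (2015).

Ganesh (2024) gives tight worst-case group privacy for DP-SGD. Proposition 3 makes a different comparison, between a dataset and a reweighted random subset of it. Its proof uses entropy dissipation under Gaussian noise, as in Chourasia et al. (2021), and a KL form of the shift reduction of Feldman et al. (2018). We are not aware of an earlier statement of Lemma 1 or Proposition 3.
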